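# A Short Proof of the Las Vegas Sparse Fourier Theorem

Claude

*Autonomous unpublished manuscript*

### Fewer Ingredients and Self-Contained Guarantees

**Abstract** We consider the problem of computing, with no probability of error, a sparse approximation to the Fourier coefficients of a function of bandwidth $N$. Suppose that the $l$-th largest coefficient has magnitude at most $b\,l^{-\rho}$, where $b$ and $\rho>1$ are known. Suppose also that we are given a partial Fourier matrix with $O(k\log^4N)$ rows whose restricted isometry constant of order $2k$ is at most $1/8$. For a sufficiently small such constant, Segal and Iwen showed that $O(k\log^4N)$ function evaluations always yield $\ell_2$-error $O\big(b(1+\frac1{\rho-1})k^{1/2-\rho}+\eta\big)$, with an expected runtime that is quadratic in $k$ and polylogarithmic in $N$. Their proof depends on the analyses of a Chinese remainder sparse Fourier transform and of CoSaMP.

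We replace both subroutines by simpler ones and prove the same guarantees from scratch, in the same model of exact arithmetic and sampling at arbitrary points. The only outside facts needed are the Fast Fourier Transform and a Chebyshev-type count of primes. The output has $k$ terms instead of $2k$, and an additive $k\log^5N$ term disappears from the runtime.

**Keywords** Sparse Fourier Transforms · Las Vegas Algorithms · Compressible Signals · Hard Thresholding

## 1 Introduction

When a periodic function is dominated by $k\ll N$ of its $N$ Fourier coefficients, one would like to find them without paying for a full Fast Fourier Transform (FFT). Randomized algorithms do so in $k\log^{O(1)}N$ time [8–10, 12], and their sample counts continue to be refined [4], but they may return a wrong answer. The deterministic sublinear-time methods of [11, 12, 14] never fail, at the price of a number of samples quadratic in $k$. Compressed sensing methods [2, 3, 15] never fail and need few samples, provided that the sample points define a matrix with the Restricted Isometry Property (RIP). However, they take at least linear time in $N$.

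Segal and Iwen [19] combined these advantages for compressible functions. Their algorithm makes a fast random guess, tests it against the RIP samples, and calls a slow method if the test fails. The resulting theorem, restated as Theorem 2 below, is brief to derive only because its two subroutines are quoted. The guess is Corollary 4 of [12], which rests on a family of number-theoretic measurement matrices, Chinese remainder identification of frequencies, and a separate estimation phase. The slow method is CoSaMP [15, Theorem A], whose analysis covers support identification, support merging, pruning, and inexact least squares. The test needs a further result [19, Theorem 4], which in turn uses [15, Proposition 3.5]. We know of no later proof of the theorem.

This paper keeps the guess-and-test plan and uses none of those four results. Three observations make this possible.

1. A single prime $p$ produces a sparse vector whose error at *every* frequency is at most twice the total magnitude of the other coefficients congruent to it modulo $p$. This holds whether or not the frequency is large, isolated, or correctly decoded. Identification and estimation thus become one step, and a coordinatewise median completes the guess.
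2. One inequality for hard thresholding controls both the guess and the slow method, which becomes a one-line iteration. Both land in the same ball around the best $k$-term approximation, so one test accepts the first and halts the second.
3. Compressibility is needed only once, to bound a sum by $\sum_j j^{-\rho}\le 1+\frac1{\rho-1}$. This is the factor in the theorem.

The individual techniques are known, and our contribution is their arrangement into a short, complete proof. The residual test is the idea of [19]. Hashing modulo primes, with collisions counted through prime divisors and errors removed by medians, follows [11, 12] (see also [6]). Reading a frequency digit by digit from shifted samples goes back to [8, 9]. It was combined with prime-length transforms in [5], building on [13], and medians are used to merge sparse estimates from independent rounds in [16]. Iterative hard thresholding is from [2], and its analysis in Lemma 2 is essentially Foucart's [7]. Cutting the tail into blocks is standard [3], as are halting rules for greedy methods [15, Appendix A].

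Section 2 fixes notation and states the earlier results. Section 3 contains the proof, followed by a short verification that the same estimates cover the algorithm of [19] exactly as it was written. Section 4 concludes.

## 2 Preliminaries

Let $N\ge2$, $1\le k\le N$, and $n=\lceil\log_2N\rceil$. We consider functions

$$f(t)=\sum_{\omega=0}^{N-1}c_\omega e^{\mathrm i\omega t},\qquad c=\hat f\in\mathbb C^N.$$

Any other band of $N$ consecutive integers, such as a centered one, reduces to this case on multiplying the samples by a known exponential. We write $\|\cdot\|$ for the $\ell_2$-norm and $u_S$ for the restriction of a vector $u$ to a set $S$. A vector is *$k$-sparse* if it has at most $k$ nonzero entries, and sparse vectors are stored as lists. The operator $H$ keeps the $k$ largest entries of a vector in magnitude, breaking ties by index, and sets the others to zero.

The function $f$ is *Fourier $(b,\rho)$-compressible* if the $l$-th largest of the numbers $|c_\omega|$ is at most $b\,l^{-\rho}$ for every $l$. Throughout, $b>0$, $\rho>1$, and a precision parameter $\eta>0$ are given. We put

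$$\mu=b\Big(1+\frac1{\rho-1}\Big)k^{-\rho},\qquad E=\sqrt k\,\mu,\qquad \Lambda=\max\Big\{0,\ \log_2\frac{\|c\|}{\eta}\Big\}.$$

A *partial Fourier matrix* $\mathcal M$ has $K\le N$ rows of the form $K^{-1/2}(e^{2\pi\mathrm i h\omega/N})_{0\le\omega<N}$, with $h$ an integer, and is stored as the list of these $h$. The vector $y=\mathcal Mc$ therefore consists of $K$ rescaled samples of $f$. The matrix has RIP$(N,2k,\delta)$ if

$$(1-\delta)\|v\|^2\le\|\mathcal Mv\|^2\le(1+\delta)\|v\|^2\quad\text{for all $2k$-sparse }v.$$

Such a matrix is part of the hypothesis both in [19] and here. The next result shows that the hypothesis can be met. It plays no role in our proof.

**Theorem 1 (Rudelson, Vershynin [18]).** *For each fixed $\delta\in(0,1)$, a partial Fourier matrix with a suitable number $K=O(k\log^4N)$ of randomly selected rows has RIP$(N,2k,\delta)$ with high probability.*

The result to be reproved is Theorem 5 of [19].

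**Theorem 2 (Segal, Iwen).** *Let $\mathcal M$ be a partial Fourier matrix with $K=O(k\log^4N)$ rows and RIP$(N,2k,\delta)$, where $\delta$ is a sufficiently small absolute constant. There is a randomized algorithm, namely Algorithm 1 of [19], which for every Fourier $(b,\rho)$-compressible $f$ of bandwidth $N$ always returns a $2k$-sparse $x$ with $\|c-x\|=O(E+\eta)$, using $O(k\log^4N)$ samples. Its runtime is always*

$$O\big((k+\log N)\,k\log^4N+\Lambda N\log N\big),$$

*and its expected runtime is $O\big((k+\log N)\,k\log^4N+\Lambda\log N\big)$.*

We will need only $\delta=1/8$. This is weaker than the condition under which CoSaMP is analyzed in [15], namely constant $0.1$ at order $4k$. Table 1 compares the results.

**Table 1** Sample counts and runtimes, up to constant factors

| Result | Output is accurate | Samples | Expected runtime |
|---|---|---|---|
| Theorem 7 in [12] | always | $k^2\log^4N$ | $k^2\log^4N$ |
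| Corollary 4 in [12] | with high probability | $k\log^4N$ | $k\log^5N$ |
| CoSaMP [15] | always, given $\mathcal M$ | $k\log^4N$ | $\Lambda N\log N$ |
| Theorem 2 | always, given $\mathcal M,b,\rho$ | $k\log^4N$ | $(k+\log N)k\log^4N+\Lambda\log N$ |
| Theorem 3 below | always, given $\mathcal M,b,\rho$ | $k\log^4N$ | $k^2\log^4N+\Lambda\log N$ |

As in [19], arithmetic is exact and $f$ may be evaluated at any point. Evaluations, arithmetic operations, elementary functions, and uniform draws from a list each have unit cost. We use two classical facts.

* A discrete Fourier transform of any length $m$ can be computed in $O(m\log m)$ time [1].
* For $Q\ge21$, the interval $(Q,2Q]$ contains at least $Q/(2\ln Q)$ primes [17, Corollary 3]. Any positive constant in place of $1/2$ would serve.

## 3 Simplified Theoretical Results

In this section $f$ is Fourier $(b,\rho)$-compressible and $\mathcal M$ has RIP$(N,2k,1/8)$. We write

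$$a=H(c),\qquad r=c-a,\qquad y=\mathcal Mc.$$

The goal is to find a $k$-sparse vector within distance $16E+2\eta$ of $a$.

### 3.1 Preliminaries: Tails and Residuals

We first record the form in which the RIP is used. If $u$ and $v$ are $jk$-sparse, then

$$|\langle(I-\mathcal M^*\mathcal M)u,v\rangle|\le\tfrac j8\,\|u\|\,\|v\|.\tag{1}$$

For $j=1$ this holds because the two supports lie in a set of at most $2k$ indices, and the corresponding principal submatrix of the Hermitian matrix $I-\mathcal M^*\mathcal M$ has norm at most $1/8$. For larger $j$, split each vector into $j$ disjointly supported $k$-sparse pieces. The norms of the pieces sum to at most $\sqrt j$ times the norm of the vector. Taking $u=v$ in (1) gives

$$\tfrac12\|v\|\le\|\mathcal Mv\|\le2\|v\|\quad\text{for all $3k$-sparse }v.\tag{2}$$

**Lemma 1.** *We have $\|r\|_\infty\le\mu$, $\|r\|_1\le k\mu$, $\|r\|\le E$, and $\|\mathcal Mr\|\le2E$. Moreover, every $2k$-sparse $x$ satisfies*

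$$\tfrac12\|x-a\|-2E\ \le\ \|y-\mathcal Mx\|\ \le\ 2\|x-a\|+2E.\tag{3}$$

*Proof:* Sort the entries of $c$ by decreasing magnitude and cut them into consecutive blocks of $k$, the last possibly shorter. This gives $c=a+r^{(1)}+r^{(2)}+\cdots$, and

$$\sum_{j\ge1}\|r^{(j)}\|_\infty\le\sum_{j\ge1}b\,(jk)^{-\rho}\le\mu.$$

Each block is $k$-sparse, so the four bounds follow from the triangle inequality and (2). For (3), apply (2) to $y-\mathcal Mx=\mathcal M(a-x)+\mathcal Mr$. □

### 3.2 Preliminaries: Hard Thresholding

For every $u\in\mathbb C^N$, the set $S=\operatorname{supp}H(u)\cup\operatorname{supp}a$ has at most $2k$ elements, and

$$\|H(u)-a\|\le2\,\|(u-a)_S\|.\tag{4}$$

Indeed, $H(u)$ is a nearest $k$-sparse vector to $u$, so $\|H(u)-u\|\le\|a-u\|$. These two differences agree outside $S$, so the inequality survives restriction to $S$. The triangle inequality on $S$ now gives (4).

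The slow route to $a$ is the following iteration.

**Lemma 2.** *Let $x_0=0$ and $x_{m+1}=H\big(x_m+\mathcal M^*(y-\mathcal Mx_m)\big)$. Then $\|x_m-a\|\le2^{-m}\|c\|+16E$ for all $m\ge0$.*

*Proof:* Put $u=x_m+\mathcal M^*(y-\mathcal Mx_m)$, so that

$$u-a=(I-\mathcal M^*\mathcal M)(x_m-a)+\mathcal M^*\mathcal Mr.$$

For every $2k$-sparse unit vector $v$, inequalities (1) and (2) and Lemma 1 give

$$|\langle u-a,v\rangle|\le\tfrac14\|x_m-a\|+\|\mathcal Mr\|\,\|\mathcal Mv\|\le\tfrac14\|x_m-a\|+4E.$$

The right side therefore bounds $\|(u-a)_S\|$, and (4) yields $\|x_{m+1}-a\|\le\frac12\|x_m-a\|+8E$. The claim follows by induction from $\|a\|\le\|c\|$. □

### 3.3 A Fast Guess from Aliased Samples

For a prime $p$ and a residue $s\in\{0,\dots,p-1\}$, orthogonality of characters gives

$$F_s(t):=\frac1p\sum_{h=0}^{p-1}f\Big(t+\frac{2\pi h}p\Big)e^{-2\pi\mathrm ish/p}=\sum_{\omega\equiv s\ (\mathrm{mod}\ p)}c_\omega e^{\mathrm i\omega t}.$$

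For fixed $t$, one FFT of length $p$ computes $F_s(t)$ for every $s$. Algorithm 1 treats each residue class as though it held a single frequency, and reads off the binary digits of that frequency from the shifts $t_j=\pi/2^j$.

> **Algorithm 1** SKETCH$(p)$
>
> 1. Compute $F_s(t)$ for all $s$ and all $t\in\{0,t_0,\dots,t_{n-1}\}$. Set $z\leftarrow0$.
> 2. For each $s=0,\dots,p-1$:
>    - Set $w\leftarrow0$.
>    - For $j=0,\dots,n-1$, replace $w$ by a value $w'\in\{w,\,w+2^j\}$ that maximizes $|F_s(0)+e^{-\mathrm iw't_j}F_s(t_j)|$.
>    - If $w<N$ and $w\equiv s\pmod p$, set $z_w\leftarrow F_s(0)$.
> 3. Output $z$.

**Lemma 3.** *For every prime $p$ and every $\omega\in\{0,\dots,N-1\}$, the output of Algorithm 1 satisfies*

$$|z_\omega-c_\omega|\le2\nu_\omega,\qquad\text{where}\quad\nu_\omega=\sum_{\omega'\ne\omega,\ \omega'\equiv\omega\ (\mathrm{mod}\ p)}|c_{\omega'}|.$$

*Proof:* Let $s=\omega\bmod p$, and note that $|F_s(t)-c_\omega e^{\mathrm i\omega t}|\le\nu_\omega$ for all $t$. Only the residue $s$ can write to position $\omega$, so $z_\omega$ is either $F_s(0)$ or $0$. If $|c_\omega|\le2\nu_\omega$, both values satisfy the claim.

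Suppose that $|c_\omega|>2\nu_\omega$. We show inductively that $w=\omega\bmod2^j$ before step $j$, which is trivial for $j=0$. At step $j$, the factor $e^{\mathrm i(\omega-w')t_j}$ equals $1$ for the candidate $w'=\omega\bmod2^{j+1}$, and $-1$ for the other. The quantity being maximized is thus at least $2|c_\omega|-2\nu_\omega>2\nu_\omega$ for the former, and at most $2\nu_\omega$ for the latter. Hence the loop ends with $w=\omega$, and $z_\omega=F_s(0)$. □

We now choose the primes at random. Put $Q=64kn$.

**Lemma 4.** *Draw $2n+1$ primes independently and uniformly from $(Q,2Q]$, and run Algorithm 1 on each. Let $\bar z$ be the coordinatewise median of the outputs, with real and imaginary parts treated separately. Then $\|H(\bar z)-a\|\le16E$ with probability at least $1-1/N$.*

*Proof:* A nonzero integer of magnitude less than $N$ has at most $\ln N/\ln Q$ prime divisors exceeding $Q$. Two distinct frequencies are therefore congruent modulo a random $p$ with probability at most $2\ln N/Q\le1/(32k)$.

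Fix $\omega$. The probability that some other index in $\operatorname{supp}a$ is congruent to $\omega$ is at most $1/32$. The contribution of $r$ to $\nu_\omega$ has mean at most $\|r\|_1/(32k)\le\mu/32$, so by Markov's inequality it exceeds $\mu$ with probability at most $1/32$. By Lemma 3, each run thus has $|z_\omega-c_\omega|\le2\mu$ except with probability $1/16$. The probability that $n+1$ or more of the runs fail at $\omega$ is at most $2^{2n+1}16^{-(n+1)}\le N^{-2}$.

With probability at least $1-1/N$, then, a majority of the runs succeed at each $\omega$. In that event $\|\bar z-c\|_\infty\le2\sqrt2\,\mu$, and hence $\|\bar z-a\|_\infty\le4\mu$. By (4),

$$\|H(\bar z)-a\|\le2\sqrt{2k}\cdot4\mu\le16E.\qquad\square$$

### 3.4 Approximation Guarantees

Algorithm 2 tries the fast route first and takes the slow route only when it must.

> **Algorithm 2** GUESS, TEST, AND ITERATE
>
> **Input:** $\mathcal M$, $k$, $b$, $\rho$, $\eta$, and sampling access to $f$
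>
> 1. Sample $y=\mathcal Mc$, and set $\tau\leftarrow34E+4\eta$.
> 2. Compute $\bar z$ as in Lemma 4, and set $x\leftarrow H(\bar z)$.
> 3. If $\|y-\mathcal Mx\|\le\tau$, output $x$ and stop. Otherwise set $x\leftarrow0$.
> 4. While $\|y-\mathcal Mx\|>\tau$, set $x\leftarrow H\big(x+\mathcal M^*(y-\mathcal Mx)\big)$.
> 5. Output $x$.

**Theorem 3.** *Let $\eta>0$, $b>0$, and $\rho>1$, and let $\mathcal M$ be a partial Fourier matrix with $K$ rows and RIP$(N,2k,1/8)$. For every Fourier $(b,\rho)$-compressible $f$ of bandwidth $N$, Algorithm 2 always returns a $k$-sparse $x$ with*

$$\|\hat f-x\|_2\le73\,b\Big(1+\frac1{\rho-1}\Big)k^{\frac12-\rho}+8\eta.$$

*It uses $K+O(k\log^3N)$ nonadaptive samples. Its runtime is always*

$$O(kK+k\log^4N+\Lambda N\log N),$$

*and its expected runtime is $O(kK+k\log^4N+\Lambda\log N)$. The implied constants are absolute.*

*Proof:* We begin with the error. Any output $x$ has passed the test $\|y-\mathcal Mx\|\le\tau$. The left half of (3) gives $\|x-a\|\le2\tau+4E$, so that $\|x-c\|\le2\tau+5E=73E+8\eta$.

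Conversely, the right half of (3) shows that every $k$-sparse $x$ with $\|x-a\|\le16E+2\eta$ passes the test. By Lemma 4, line 4 is reached with probability at most $1/N$. By Lemma 2, it always ends after at most $\lfloor\Lambda\rfloor$ updates.

It remains to count operations. Note that $Q=O(k\log N)$ and $\log Q=O(\log N)$. Line 2 sieves the primes up to $2Q$ and performs $(2n+1)(n+1)$ FFTs of length at most $2Q$. This takes $O(k\log^3N)$ samples, at points independent of $f$, and $O(k\log^4N)$ time, including the decoding loops. The sketches have $O(k\log^2N)$ nonzero entries in total, and $\bar z$ vanishes wherever they all do. Sorting therefore yields the medians and $H(\bar z)$ within the same time bound.

The test in line 3 costs $O(kK)$ by direct multiplication. Each update in line 4, together with its test, costs $O(N\log N)$ by FFTs and a sort. Line 4 thus adds $O(\Lambda N\log N)$ in the worst case, and $O(\Lambda\log N)$ in expectation. □

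For $K=O(k\log^4N)$, Algorithm 2 meets every bound in Theorem 2, with $k^2\log^4N$ in place of $(k+\log N)k\log^4N$. The result has the same limitations as Theorem 2. The matrix $\mathcal M$ and the parameters $b,\rho$ must be supplied, and the error bound is uniform over the class rather than optimal for each individual function.

### 3.5 The Original Algorithm

The proof above is complete. We add that Section 3.1 also verifies Algorithm 1 of [19] as it was written. That algorithm is defined in terms of two subroutines, so here, and only here, we quote their guarantees.

* The routine of [12, Corollary 4], with a small enough constant tolerance, uses $O(k\log^4N)$ samples and $O(k\log^5N)$ time. It returns a $2k$-sparse $g$ which satisfies $\|c-g\|\le\|r\|+\|r\|_1/(2\sqrt k)$ with probability at least $1-1/N$.
* For sufficiently small $\delta$, CoSaMP [15, Theorem A] returns a $2k$-sparse vector with error $O(\eta+\|r\|_1/\sqrt k)$ in $O(\Lambda N\log N)$ time.

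The original algorithm outputs $g$ if

$$\|y-\mathcal Mg\|\le3\sqrt2\,\alpha+(1+\sqrt2)\beta,\qquad\text{where}\quad\alpha=\frac{b\,k^{1/2-\rho}}{\sqrt{2\rho-1}},\quad\beta=\frac{b\,k^{1/2-\rho}}{\rho-1},$$

and otherwise calls CoSaMP. Since $\alpha,\beta\le E$, Lemma 1 shows that either branch has error $O(E+\eta)$.

Comparing sums with integrals gives $\|r\|\le\alpha$, $\|r\|_1\le\sqrt k\,\beta$, and $\sum_{j\ge2}\|r^{(j)}\|\le\beta$. A successful guess therefore has $\|g-a\|\le2\alpha+\beta/2$. By (1), we have $\|\mathcal Mv\|\le1.2\|v\|$ for $3k$-sparse $v$, so such a guess satisfies

$$\|y-\mathcal Mg\|\le1.2\Big(\|g-a\|+\sum_{j\ge1}\|r^{(j)}\|\Big)\le3.6\,\alpha+1.8\,\beta$$

and is accepted. CoSaMP is thus called with probability at most $1/N$. Adding the $K$ samples and $O(kK)$ operations of the test gives the remaining bounds of Theorem 2.

## 4 Conclusion

Given a partial Fourier RIP matrix and the compressibility parameters, the Las Vegas guarantees of Segal and Iwen follow from four short lemmas. Chinese remaindering, a separate estimation phase, and least squares are all unnecessary. The guess costs only $O(k\log^4N)$ operations, so the quadratic dependence on $k$ comes entirely from the product $\mathcal Mx$ in the first test. Whether that product can be computed faster, a question raised in [19], is not settled here.
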